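# FIXED GAIN MATRICES FOR ERROR WHITENING: POLYNOMIAL SETTLING TIME AT A RANDOM SADDLE POINT REQUIRES NEARLY QUADRATIC COST

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An adaptive filter with $m$ weights is usually trained either by stochastic gradient updates, at $O(m)$ operations per sample, or by recursive updates that carry an inverse Hessian, at $O(m^2)$. Under the mean-squared error criterion, both approaches converge. The error whitening criterion (EWC) [Principe, Rao, & Erdogmus, 2003] makes the choice harder. It removes the bias that white input noise causes in the Wiener solution, but its Hessian $H$ may be indefinite. The true weight vector is then a saddle point, and gradient descent moves away from it.

Principe, Rao, and Erdogmus reach the saddle at quadratic cost with their recursive error whitening (REW) algorithm. They also suggest a remedy of linear cost, in which each weight has its own step-size of either sign. They set it aside because it calls for spectral information, and use a data-dependent scalar sign instead. A vector step-size and an inverse Hessian are both *gain matrices* $D$ that multiply the stochastic gradient. We ask how cheap such a matrix can be, even for a designer who knows $H$ exactly.

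The classical answer is encouraging. If the leading principal minors of $H$ are nonzero, some real diagonal $D$ makes all eigenvalues of $DH$ positive [Fisher & Fuller, 1958; Ballantine, 1970]. A vector step-size therefore stabilizes almost every saddle, although the theorem gives no convergence time.

The known obstructions do not determine that time either. A symmetric gain must have the same inertia as $H$ [Wathen, 2024], but a diagonal gain can meet this condition. There are specially constructed plants whose stabilizing output feedback gains need superpolynomially many bits [Ahmadi et al., 2026; Liu, 2026], but these do not describe typical symmetric matrices. Random matrix theory gives the probability that $H$ is definite [Dean & Majumdar, 2006] and the limiting spectrum of a Gaussian matrix times a fixed indefinite one [Feinberg & Riser, 2021]. Neither result allows the gain to be designed for $H$. We know of no published bound that relates the arithmetic cost of a general gain to the time it takes to reach a saddle.

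In this paper we prove such a bound. We consider a fixed real gain, deterministic scalar step-sizes between $1/(n+1)$ and $1$, and unbiased stochastic gradients with nondegenerate noise of polynomial size. Let $N$ be the number of updates needed to halve a unit weight error.

- For a Gaussian symmetric Hessian, with probability exponentially close to one, **every** gain that can be applied in $q\ge m$ linear operations satisfies
$$q\,\log^4(mN)\ \ge\ c\,m^2/\log^3 m .$$
Polynomial time therefore requires the quadratic cost of REW, up to a factor $\log^7 m$. Gains of linear cost need at least $\exp(m^{1/4-o(1)})$ updates.
- For every Hessian with bounded norm and polynomially bounded inverse, some positive diagonal gain with a rank-$b$ correction achieves $\log N=O(\sqrt{m/b}\,\log m)$.
- If a constant fraction of the eigenvalues are negative, this order is optimal up to a logarithmic factor among all positive definite gains with a rank-$b$ correction.

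The first result concerns the multichannel (ADALINE) filter, whose Hessian has no imposed structure. The other two also cover Toeplitz Hessians, under the same assumptions on the gradient noise.

The paper proceeds as follows. We first define the update, its cost and its settling time. We then show that a convergent gain forces a large gap between two determinants. Next we prove that no cheap gain can produce this gap for a random Hessian. Finally, we construct the low-rank gains and establish their optimality. Three technical estimates are proved in the appendices.

## 2. ERROR WHITENING WITH A GAIN MATRIX

### 2.1 The Update and the Data

Let $x,x'$ be noisy input vectors separated by the lag $L$, and let $e,e'$ be the corresponding errors at the current weights. With the noise-rejecting choice $\beta=-1/2$, the EWC update direction is

$$h=ex-\tfrac12(e-e')(x-x')=\tfrac12e(x+x')+\tfrac12e'(x-x'). \tag{2.1}$$

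We study the recursion

$$w(n+1)=w(n)+\eta(n)\,D\,h(n),\qquad n=0,1,\dots, \tag{2.2}$$

where $D$ is any real $m\times m$ matrix. The step-sizes are deterministic and satisfy $1/(n+1)\le\eta(n)\le1$. Since the scale of $D$ is free, this includes every constant step-size and every schedule proportional to $(n+1)^{-\alpha}$ with $0\le\alpha\le1$.

Write $\xi(n)=w_T-w(n)$ for the error relative to the true weights, and $\mathbb E_n$ for expectation given the data before update $n$. The following assumptions hold throughout.

**A.1** $\mathbb E_n h(n)=H\xi(n)$, where $H$ is real symmetric and $\|H\|\le3$.

**A.2** The conditional covariance of $h(n)$ is at least $I$.

**A.3** $\mathbb E_n\|h(n)\|^2\le K_0\,m\,(1+\|\xi(n)\|^2)$ for a constant $K_0$.

Every such $H$ arises from an error whitening problem that satisfies these assumptions exactly. Let the clean input $\tilde x$ be a centered stationary Gaussian vector process with covariance $6I$ at lag zero, $H$ at lag one, and zero beyond. It exists because $6I+2H\cos\omega\succeq0$. Observe $x=\tilde x+v$ and $d=\tilde x^Tw_T+u$, where $u,v$ are independent standard white Gaussian noises and $\|w_T\|\le1$. Take $L=1$ and update once every three samples, so that different updates use independent data.

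In this model $e=x^T\xi+u-v^Tw_T$. Hence $\mathbb E[ex']=\mathbb E[e'x]=H\xi$ and $\mathbb E[ex]=\mathbb E[e'x']$, which gives A.1. The two samples of $u$ in (2.1) alone contribute the covariance $\frac12\mathbb E[xx^T+x'x'^T]=7I$, which gives A.2. Gaussian fourth moments give A.3 with an absolute $K_0$.

### 2.2 Cost and Settling Time

The **cost** of $D$ is the least number of instructions $y\leftarrow\alpha y'+\alpha' y''$ in a program that computes $Dx$ from $x$. The operands are inputs or earlier results, and $\alpha,\alpha'$ are arbitrary real constants. A diagonal gain costs at most $m$, and a diagonal gain with a rank-$b$ correction at most $2bm$. A circulant gain costs $O(m\log m)$, and every gain costs at most $m^2$. Sums and products of cheap gains are again cheap.

The **settling time** of $D$ is the least $N$ for which some admissible schedule gives

$$\mathbb E\|\xi(N)\|^2\le\tfrac14\quad\text{for every deterministic }\xi(0)\text{ with }\|\xi(0)\|\le1. \tag{2.3}$$

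It is infinite if no such $N$ exists. Both the gain and the schedule may depend on $H$.

Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We assume throughout that $m$ exceeds a suitable constant.

## 3. PROPERTIES OF A CONVERGENT GAIN MATRIX

### 3.1 The Stability Margin

Eigenvalues alone do not control the effect of gradient noise, because $DH$ may be far from normal. The useful consequence of (2.3) is a resolvent bound.

**Lemma 1.** *(Stability Margin)* Suppose $D$ has finite settling time $N$, and put $B=mN^2$. Then $D$ is invertible, and

$$\|D\|\le B,\qquad \|D^{-1}\|\le B,\qquad \|(H+sD^{-1})^{-1}\|\le B\quad\text{whenever }\operatorname{Re}s\ge0. \tag{3.1}$$

**Proof.** Put $A=DH$ and $\Phi_n=\prod_{j=n}^{N-1}(I-\eta(j)A)$, with $\Phi_N=I$. The vectors $\zeta(n)=h(n)-H\xi(n)$ are martingale differences, and

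$$\xi(N)=\Phi_0\xi(0)-\sum_{n<N}\eta(n)\Phi_{n+1}D\zeta(n).$$

By A.2 and (2.3), $\|\Phi_0\|\le\frac12$ and $\sum_n\|\eta(n)\Phi_{n+1}D\|^2\le\frac14$. The last term of this sum gives $\|D\|\le N/2$. The Cauchy–Schwarz inequality gives

$$\sum_{n<N}\|\eta(n)\Phi_{n+1}D\|\le\tfrac12\sqrt N .$$

Since $\Phi_{n+1}-\Phi_n=\eta(n)\Phi_{n+1}DH$, it follows that $\|\Phi_n\|\le3\sqrt N$.

For $\operatorname{Re}s\ge0$, let $\pi_n=\prod_{j=n}^{N-1}(1+\eta(j)s)^{-1}$, so that $|\pi_n|\le1$. Summing the differences $\pi_{n+1}\Phi_{n+1}-\pi_n\Phi_n$ yields

$$I-\pi_0\Phi_0=\sum_{n<N}\eta(n)\pi_n\Phi_{n+1}\,(sI+A).$$

The left side has an inverse of norm at most 2. Therefore $sI+A$ is invertible, with $\|(sI+A)^{-1}D\|\le\sqrt N$ and $\|A^{-1}\|\le6N^{3/2}$. The lemma follows from $D^{-1}=HA^{-1}$ and $(H+sD^{-1})^{-1}=(sI+A)^{-1}D$. ∎

### 3.2 The Determinant Gap

The next lemma rests on a conservation law of the kind found by Bode [1945]. A certain integral has the same value for every stable real matrix, wherever its eigenvalues lie.

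**Lemma 2.** *(Determinant Gap)* Suppose (3.1) holds with $B\ge m$. Then for some $r>0$, the matrix $W=rD^{-1}$ satisfies

$$\log|\det(W+H)|-\log|\det(W+iH)|\ \ge\ \frac{m}{6\log B},\qquad \|(W+iH)^{-1}\|\le B. \tag{3.2}$$

**Proof.** The second inequality is (3.1) at $s=-ir$.

By (3.1), the eigenvalues $\lambda_j$ of $DH$ have arguments $\alpha_j\in(-\pi/2,\pi/2)$ and moduli in $[B^{-2},3B]$. Since $DH$ is real, $\sum_j\alpha_j=0$. The difference of logarithms in (3.2) equals

$$\phi(r)=\sum_j\big(\log|r+\lambda_j|-\log|r+i\lambda_j|\big).$$

For $|\alpha|<\pi$, the symmetry $r\mapsto1/r$ and the series for the logarithm give

$$\int_0^\infty\log\frac{|r+e^{i\alpha}|}{r+1}\,\frac{dr}{r}=2\sum_{n\ge1}\frac{(-1)^{n-1}(\cos n\alpha-1)}{n^2}=-\frac{\alpha^2}{2}.$$

Consequently,

$$\int_0^\infty\phi(r)\,\frac{dr}{r}=\sum_j\frac{(\alpha_j+\pi/2)^2-\alpha_j^2}{2}=\frac{\pi^2m}{8}. \tag{3.3}$$

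Outside $[B^{-3},3B^2]$, the $j$th term of $\phi$ has magnitude at most $4\min(r/|\lambda_j|,|\lambda_j|/r)$. These tails contribute at most $8m/B\le8$ to (3.3). The remaining interval therefore contributes at least $m$, and its logarithmic length is at most $6\log B$. ∎

## 4. THE LOWER BOUND AT RANDOM SADDLE POINTS

Let $H=(G+G^T)/\sqrt{2m}$, where $G$ has independent standard Gaussian entries. This is the Gaussian orthogonal ensemble (GOE). Its density on symmetric matrices is proportional to $\exp(-m\|H\|_F^2/4)$.

**Theorem 1.** *(Cost of Reaching a Random Saddle)* For all sufficiently large $m$, a GOE matrix $H$ has the following properties with probability at least $1-3e^{-m/4}$. First, $\|H\|\le3$. Second, for any data satisfying A.1–A.3 with this $H$ and any integer $q\ge m$, the settling time $N$ of every real gain of cost at most $q$ satisfies

$$q\,\log^4(mN)\ \ge\ \frac{c\,m^2}{\log^3m}. \tag{4.1}$$

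**Corollary 1.** On the same event, a gain of cost $q\ge m$ that settles within $m^a$ updates has $q\ge c\,m^2/((a+1)^4\log^7m)$. Every diagonal gain, whatever its signs and magnitudes, has $N\ge\exp(c\,m^{1/4}/\log^{3/4}m)$.

The proof shows that the gap in (3.2) is essentially absent when $W$ is real and independent of $H$. The exceptional probability is small enough to treat all cheap gains at once.

### 4.1 Analysis of a Single Gain

For any fixed complex matrix $Y$,

$$\mathbb E[HYH]=\big((\operatorname{tr}Y)I+Y^T\big)/m. \tag{4.2}$$

We also use Gaussian concentration. Let $f$ be a real function of one GOE matrix, or of an independent pair, that is $\Lambda$-Lipschitz in the Frobenius norm. Then

$$\operatorname{Var}f\le2\Lambda^2/m,\qquad \mathbb P(f>\mathbb Ef+t)\le\exp\!\big(-mt^2/(4\Lambda^2)\big). \tag{4.3}$$

Moreover, $\mathbb P(\|H\|>3)\le2e^{-m/4}$ [Davidson & Szarek, 2001].

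For a complex matrix $X$ with singular values $\sigma_j$, define a regularized log-determinant and a soft count of small singular values:

$$F_\theta(X)=\frac12\sum_j\log(\sigma_j^2+\theta^2),\qquad \nu_\theta(X)=\sum_j\frac{\theta^2}{\sigma_j^2+\theta^2}.$$

Both increase with $\theta$. We have $F_0(X)=\log|\det X|$ and

$$F_\theta(X)-F_\delta(X)=\int_\delta^\theta\nu_\tau(X)\,\frac{d\tau}{\tau}. \tag{4.4}$$

**Lemma 3.** *(Real and Imaginary Perturbations)* For every fixed real $W$, every $\theta\ge m^{-1/3}$ and every $t>0$,

$$\mathbb P\big(F_\theta(W+H)-F_\theta(W+iH)>9\theta m+t\big)\le\exp(-\theta^2t^2/4).$$

**Proof.** Put $R=(X^*X+\theta^2I)^{-1}$, $\tilde R=(XX^*+\theta^2I)^{-1}$ and $K=RX^*$. Then $\|K\|\le1/(2\theta)$. The derivatives in a direction $Y$ are

$$dF_\theta[Y]=\operatorname{Re}\operatorname{tr}(KY),\qquad dK[Y]=-KYK+\theta^2RY^*\tilde R. \tag{4.5}$$

It follows that

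$$d^2F_\theta[iY,iY]-d^2F_\theta[Y,Y]=2\operatorname{Re}\operatorname{tr}(KYKY).$$

Let $H'$ be an independent copy of $H$, and let $X_s=W+\sqrt{1-s}\,H+i\sqrt s\,H'$ for $0\le s\le1$. Gaussian integration by parts and (4.2) give, with $K$ evaluated at $X_s$,

$$\frac{d}{ds}\mathbb EF_\theta(X_s)=\frac1m\,\mathbb E\operatorname{Re}\big[(\operatorname{tr}K)^2+\operatorname{tr}(KK^T)\big]\ \ge\ -\frac1m\,\mathbb E(\operatorname{Im}\operatorname{tr}K)^2-\frac1{\theta^2}.$$

Because $W$ is real, replacing $H'$ by $-H'$ conjugates $X_s$ and $K$. Hence $\operatorname{Im}\operatorname{tr}K$ has mean zero. By (4.5) it is $2\sqrt m\,\theta^{-2}$-Lipschitz in $(H,H')$, so its variance is at most $8\theta^{-4}$. The derivative is therefore at least

$$-\frac{8}{m\theta^4}-\frac1{\theta^2}\ \ge\ -9\theta m.$$

Integration over $s$ shows that the difference in the lemma has mean at most $9\theta m$. By (4.5) that difference is $(\sqrt m/\theta)$-Lipschitz in $H$, and (4.3) finishes the proof. ∎

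A gain could still create the gap by making some singular values of $W+iH$ very small. The next two lemmas limit this possibility. They are proved in Appendices A and B.

**Lemma 4.** *(Small Singular Values)* For every fixed complex $W$ and every $\theta\ge m^{-1/3}$,

$$\mathbb P\big(\nu_\theta(W+H)>C\theta m\big)\le\exp(-\theta^3m^2/4).$$

**Lemma 5.** *(Very Small Singular Values)* For every fixed complex $W$ and every integer $p\ge1$,

$$\mathbb P\big(\|H\|\le3\text{ and }W+H\text{ has at least }p\text{ singular values}\le m^{-4}\big)\le e^2m^{-p^2/2}.$$

Both lemmas also apply to $W+iH=i(H-iW)$.

### 4.2 Counting the Cheap Gains

The constants in a program are unbounded, so we cannot simply round them. We compare matrices through their graphs instead.

We use the following form of Warren's theorem [Warren, 1968; Pollack & Roy, 1993]. A list of $s\ge k$ real polynomials of degree at most $d$ in $k$ variables has at most $(8eds/k)^k$ sign patterns in $\{-,0,+\}^s$.

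**Lemma 6.** *(Representatives of Cheap Gains)* For $m\le q\le m^2$, there is a deterministic set $\mathcal N_q$ of at most $m^{C_0q}$ real matrices with the following property, where $C_0$ is an absolute constant. Suppose $W=rD^{-1}$, where $r>0$ and $D$ has cost at most $q$. Then there are $W'\in\mathcal N_q$ and $\gamma\in\mathbb R$ such that

$$|F_\tau(W+Y)-F_\tau(W'+Y)-\gamma|\le1 \tag{4.6}$$

for all complex $Y$ with $\|Y\|\le3$ and all $\tau\in[m^{-5},1]$.

**Proof.** Let the columns of $\binom{V}{WV}$ be an orthonormal basis of the graph $\{(x,Wx)\}$, and let $P$ be the orthogonal projector onto this graph. Put

$$\mathcal L=\begin{pmatrix}Y&I\\ \tau I&0\end{pmatrix},\qquad\text{so that}\quad\|\mathcal L\|\le4,\quad\|\mathcal L^{-1}\|\le4/\tau.$$

Computing the Gram determinant of $\mathcal L\binom{V}{WV}$ in two ways gives

$$F_\tau(W+Y)+\log|\det V|=\tfrac12\log\det(P\mathcal L^*\mathcal LP+I-P).$$

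The matrix on the right is at least $(\tau^2/16)I$. Replacing $P$ by another projector $P'$ changes it by at most $33\|P-P'\|$ in norm. The right side therefore changes by at most $264\,m\tau^{-2}\|P-P'\|$. Thus (4.6) holds whenever corresponding entries of the two graph projectors differ by at most $m^{-14}$.

The matrix $W^{-1}=D/r$ is computed by a program with $2q$ instructions. There are at most $(3q)^{5q}$ ways to wire its operands and outputs. For a fixed wiring, the entries of $W^{-1}$ are polynomials of degree at most $2q$ in the $4q$ constants. The graph is the range of $\binom{W^{-1}}{I}$. Hence each entry of $P$ is a ratio $p_{ab}/p_0$ of polynomials of degree at most $4qm$, where

$$p_0=\det(I+W^{-T}W^{-1})>0.$$

The signs of the polynomials $p_{ab}-jm^{-14}p_0$, for integers $|j|\le m^{14}$, determine the entries of $P$ to within $m^{-14}$. Warren's theorem allows at most $m^{Cq}$ sign patterns. Choose one matrix $W'$ for every wiring and pattern that occurs. ∎

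### 4.3 Proof of Theorem 1

Write $\ell=\log m$. Inequality (4.1) is immediate when $q\ge m^2/\ell^7$, so suppose $m\le q\le m^2/\ell^7$. Fix $\kappa\ge1$ with $\kappa^2/4\ge C_0+1$, and set

$$\theta=\kappa\Big(\frac{q}{m^2\ell}\Big)^{1/4},\qquad\delta=m^{-5}.$$

Then $m^{-1/3}\le\theta\le\kappa\ell^{-2}\le1$. Also $\theta^4m^2\ell^2=\kappa^4q\ell$ and $\theta^3m^2\ge\kappa^3q\ell$.

For $W'\in\mathcal N_q$, put $X'=W'+iH$ and consider three statements:

- (a) $F_\theta(W'+H)-F_\theta(X')\le2\theta m\ell$.
- (b) $\nu_\theta(X')\le C\theta m$.
- (c) Fewer than $\kappa\sqrt q$ singular values of $X'$ are at most $m^{-4}$.

By Lemmas 3–5, the probability that $\|H\|\le3$ and one of these fails is at most $10\,m^{-(C_0+1)q}$. Summing over $W'$ and $q$ gives less than $e^{-m/4}$. Thus, with probability at least $1-3e^{-m/4}$, we have $\|H\|\le3$ and (a)–(c) hold for every $q$ and $W'$. Fix such an $H$.

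Let $D$ have cost at most $q$ and finite settling time $N$. Take $B=mN^2$, take $W$ from Lemma 2, and take its representative $W'$ from Lemma 6. Put $X=W+iH$. By (4.6), a difference of two regularized log-determinants changes by at most 2 when $W'$ is replaced by $W$. Therefore (a), (b) and (4.4) give

$$F_\theta(W+H)-F_\theta(X)\le2\theta m\ell+2,\qquad F_\theta(X)-F_\delta(X)\le C\theta m\ell. \tag{4.7}$$

Statement (c) gives $\nu_{2\delta}(X')\le\kappa\sqrt q+1$. Using (4.4) and (4.6) again,

$$\nu_\delta(X)\log2\le F_{2\delta}(X)-F_\delta(X)\le\nu_{2\delta}(X')\log2+2.$$

Hence $\nu_\delta(X)\le C\sqrt q$.

By (3.2), all singular values of $X$ are at least $1/B$, so $\nu_\tau(X)\le m\tau^2B^2$. Splitting the integral (4.4) at $\tau=\min(\delta,1/(mB))$ yields

$$F_\delta(X)-F_0(X)\le\nu_\delta(X)\log B+1\le C\sqrt q\,\log B. \tag{4.8}$$

Add the inequalities in (4.7) and (4.8), and use $F_0(W+H)\le F_\theta(W+H)$. Comparison with (3.2) gives

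$$\frac{m}{6\log B}\le C\big(\theta m\ell+\sqrt q\,\log B\big).$$

If the first term on the right is the larger, then $q\ell^3\log^4B\ge cm^2$. Otherwise $q\log^4B\ge cm^2$. Since $\log B\le2\log(mN)$, either case implies (4.1). ∎

## 5. GAINS WITH A LOW-RANK CORRECTION

### 5.1 A Construction for Polynomially Conditioned Saddles

We now show that a fractional power of $m^2/q$ is the right kind of growth for $\log N$. The construction spreads the eigenvalues over many scales with a diagonal gain, and then reflects the negative ones with a low-rank term. A wide spread slows adaptation, while a narrow spread makes the reflection ill conditioned. Balancing the two produces a square root, as in the rational approximation of Newman [1964].

**Lemma 7.** *(Spreading the Spectrum)* Fix $a>0$, and let $m$ be sufficiently large in terms of $a$. Suppose $H$ is symmetric, $\|H\|\le3$ and $\|H^{-1}\|\le m^a$. For each $M\in[1,\sqrt m]$, there is a diagonal $\Delta$ with entries in $[1,e^M]$ that has the following property. Write the negative eigenvalues of $\Delta^{1/2}H\Delta^{1/2}$ as $-e^{y_j}$, with $y_1\le y_2\le\cdots$. Then consecutive $y_j$ differ by at least $m^{-4}$, and every unit interval contains at most $12m/M$ of them.

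The proof is in Appendix C.

**Theorem 2.** *(Low-Rank Gains)* Fix $a>0$. Assume A.1–A.3 and $\|H^{-1}\|\le m^a$, with $m$ sufficiently large in terms of $a$. For every integer $1\le b\le m$, there is a gain equal to a positive diagonal matrix plus a matrix of rank at most $b$ whose settling time satisfies

$$\log N\le C\sqrt{m/b}\,\log m.$$

The step-size can be taken constant, and $C$ depends only on $a$ and $K_0$.

**Proof.** Apply Lemma 7 with $M=\sqrt{m/b}$. Write $\Delta^{1/2}H\Delta^{1/2}=O\Sigma O^T$, with $O$ orthogonal and $\Sigma$ diagonal. Divide the negative eigenvalues into $b$ groups according to the residue of $j$ modulo $b$. Within one group, a unit interval contains at most $12m/(Mb)+1\le13M$ of the $y_j$.

For one group, put $a_j=e^{y_j}$ and $\Lambda=\operatorname{diag}(a_j)$. Define the positive definite Cauchy matrix

$$\Gamma_{jl}=\frac{2\sqrt{a_ja_l}}{a_j+a_l}.$$

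The matrix $\Lambda\Gamma+\Gamma\Lambda$ has rank one. Hence $\Gamma\Lambda\Gamma^{-1}$ differs from $-\Lambda$ by a matrix of rank one. Cauchy's determinant formula gives

$$(\Gamma^{-1})_{jj}=\prod_{l\ne j}\coth^2\frac{|y_j-y_l|}{2}.$$

At most $26M$ points lie within distance 1 of $y_j$, and each contributes $O(\log m)$ to the logarithm of this product. For $p\ge1$, at most $26M$ points lie at distance between $p$ and $p+1$, and each contributes $O(e^{-p})$. Thus $\|\Gamma^{-1}\|\le\operatorname{tr}\Gamma^{-1}\le m^{CM}$, while $\|\Gamma\|\le m$.

Let $\hat\Gamma$ act by these Cauchy matrices on the groups, and by the identity on the coordinates of the positive eigenvalues. Put $T=\Delta^{1/2}O\hat\Gamma$. Then $T|\Sigma|T^{-1}-\Delta H$ has rank at most $b$. Therefore

$$D=\gamma\,T|\Sigma|T^{-1}H^{-1}$$

has the required form for every $\gamma>0$.

Choose $Q=m^{CM}$ large enough to bound $m$, $K_0$, and the norms of $T^{\pm1}$, $\Sigma^{\pm1}$ and $H^{-1}$. Take $\gamma=Q^{-14}$ and $\eta(n)=1$. The vector $z=T^{-1}\xi$ obeys

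$$z(n+1)=(I-\gamma|\Sigma|)z(n)-\gamma|\Sigma|T^{-1}H^{-1}\zeta(n).$$

By A.1 and A.3, the quantity $V(n)=\mathbb E\|z(n)\|^2$ satisfies

$$V(n+1)\le(1-\gamma/Q)V(n)+\gamma^2Q^{10}(1+V(n))\le(1-\tfrac12Q^{-15})V(n)+Q^{-18}.$$

Since $V(0)\le Q^2$, we obtain

$$\mathbb E\|\xi(n)\|^2\le Q^2V(n)\le Q^4\exp(-\tfrac12nQ^{-15})+2/Q.$$

This is at most $1/4$ when $n=\lceil Q^{16}\rceil$. ∎

### 5.2 Optimality of the Square Root

It is known that a system with clustered eigenvalues is hard to control through a few inputs [Penzl, 2000; Olshevsky, 2015]. The next theorem is in that spirit, with the difference that the designer may first move the spectrum by any positive definite gain. No randomness of $H$ is needed.

**Theorem 3.** *(Limit of Low-Rank Gains)* Assume A.1–A.3, with $m$ sufficiently large, and let $H$ have $k$ negative eigenvalues. Suppose $D=D_0+D_1$, where $D_0$ is symmetric positive definite and $D_1$ has rank at most $b$, with $b\ge1$. Then

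$$\log(mN)\ge\tfrac1{24}\sqrt{k/b}.$$

**Proof.** Assume $N<\infty$, and use (3.1) with $B=mN^2$. The matrices $D$ and $D_0$ agree on a subspace of codimension at most $b$. Hence $D_0$ has at most $b$ eigenvalues above $B$ and at most $b$ below $1/B$. Replace these eigenvalues by 1 to obtain $\tilde D$. Then $Y=\tilde D^{-1}-D^{-1}$ has rank at most $3b$ and norm at most $2B$.

Consider the rational function

$$f(s)=\frac{\det(H+s\tilde D^{-1})}{\det(H+sD^{-1})}=\det\big(I+sY(H+sD^{-1})^{-1}\big).$$

For $\operatorname{Re}s\ge0$, the matrix $s(H+sD^{-1})^{-1}=D\big(I-H(H+sD^{-1})^{-1}\big)$ has norm at most $4B^2$. Thus $f$ is analytic there, and $|f|\le(1+8B^3)^{3b}\le B^{12b}$.

Let $-a_1,\dots,-a_k$ be the negative eigenvalues of $S=\tilde D^{1/2}H\tilde D^{1/2}$. The numbers $a_j$ are zeros of $f$ and lie in $[B^{-2},3B]$. Some interval $[\rho,2\rho]$ contains at least $k/(6\log B)$ of them. Choose $r$ in this interval at distance at least $\rho/(4m)$ from every $a_j$. Dividing $f$ by its Blaschke factors and applying the maximum principle gives

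$$|f(r)|\le B^{12b}\prod_j\frac{|r-a_j|}{r+a_j}\le B^{12b}\,3^{-k/(6\log B)}.$$

On the other hand, the symmetry of $S$ gives

$$\|r(H+r\tilde D^{-1})^{-1}\|\le Br\,\|(S+rI)^{-1}\|\le8mB\le8B^2.$$

Exchanging the roles of $D$ and $\tilde D$ in the formula for $f$, we obtain $|1/f(r)|\le(1+16B^3)^{3b}\le B^{12b}$. The two estimates imply

$$k\le144\,b\log^2B\le576\,b\log^2(mN).\qquad∎$$

## 6. SUMMARY AND DISCUSSION

A GOE matrix satisfies $\|H^{-1}\|\le m^2$ with probability $1-O(1/m)$ [Aizenman et al., 2017]. For the data of Section 2.1, let $N^*(q)$ be the best settling time among gains of cost at most $q$. With probability $1-O(1/m)$, Theorems 1 and 2 give, for all $2m\le q\le m^2$,

$$\frac{c}{\log^{3/4}m}\Big(\frac{m^2}{q}\Big)^{1/4}\ \le\ \log\big(mN^*(q)\big)\ \le\ C\Big(\frac{m^2}{q}\Big)^{1/2}\log m .$$

The least cost that permits polynomial settling time is therefore $m^2$, up to logarithmic factors. Saving a factor $m^\varepsilon$ in arithmetic makes the settling time exponential in a power of $m$. In particular, the vector step-size suggested for error whitening exists for almost every Hessian, but typically no choice of it settles in polynomial time. Sparse and transform-domain gains of cost $O(m^{2-\varepsilon})$ do not settle in polynomial time either.

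We have not closed the gap between the exponents $1/4$ and $1/2$ for general gains. Theorem 3 closes it for low-rank corrections of definite gains, and we expect $1/2$ to be correct in general. Theorem 2 is an existence result, since its gain is designed from $H$.

Theorem 1 does not extend to single-channel FIR filters. Their Hessians are Toeplitz, so the gain $D\propto H$ costs only $O(m\log m)$. Nor is it a bound on every algorithm of linear complexity. It does not cover time-varying gain matrices, or sign-changing step-sizes [Principe, Rao, & Erdogmus, 2003; Shugart & Altschuler, 2025], or recursions that carry a second state vector [Sutton et al., 2009]. It shows that a fast, linear-cost error whitening algorithm for general multichannel data must depart from the fixed-gain form (2.2).

## APPENDIX A

This appendix proves Lemma 4 by the resolvent method for Gaussian block matrices [Haagerup & Thorbjørnsen, 2005]. For a matrix $Y$, write

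$$\hat Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}.$$

Put $X=W+H$ and $\mathcal G=(\hat X-i\theta I)^{-1}$, so that $\|\mathcal G\|\le1/\theta$. The off-diagonal blocks of $\mathcal G$ are adjoints of each other. Both diagonal blocks have trace $imy$, where $y=\nu_\theta(X)/(\theta m)$. Hence

$$\Omega=\frac1m\begin{pmatrix}\operatorname{tr}\mathcal G_{22}&\operatorname{tr}\mathcal G_{21}\\ \operatorname{tr}\mathcal G_{12}&\operatorname{tr}\mathcal G_{11}\end{pmatrix}\otimes I$$

equals a Hermitian matrix plus $iyI$.

Let $H'$ be an independent copy of $H$. Integration by parts and (4.2) give

$$\mathbb E[\hat H\mathcal G]=-\mathbb E[\hat H'\mathcal G\hat H'\mathcal G]=-\mathbb E[\Omega\mathcal G]+O\big(1/(m\theta^2)\big),$$

with the error measured in operator norm. Each block trace of $\mathcal G$ is $C\sqrt m\,\theta^{-2}$-Lipschitz in $H$. By (4.3), $\mathbb E\|\Omega-\mathbb E\Omega\|\le C/(m\theta^2)$. Taking expectations in $(\hat W+\hat H-i\theta I)\mathcal G=I$ therefore yields

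$$(\hat W-i\theta I-\mathbb E\Omega)\,\mathbb E\mathcal G=I+O\Big(\frac1{m\theta^2}+\frac1{m\theta^3}\Big).$$

The right side has norm at most $C$. The first factor on the left is a Hermitian matrix minus $i(\theta+\mathbb Ey)I$. Thus

$$\mathbb Ey\le\|\mathbb E\mathcal G\|\le C/\mathbb Ey,$$

which proves $\mathbb E\nu_\theta(X)\le C\theta m$.

The vector of singular values is a 1-Lipschitz function of a matrix in the Frobenius norm. The function $\sigma\mapsto\theta/\sqrt{\sigma^2+\theta^2}$ is $(1/\theta)$-Lipschitz. Hence $\sqrt{\nu_\theta(W+H)}$ is $(1/\theta)$-Lipschitz in $H$. Applying (4.3) with $t=\sqrt{\theta m}$ proves the lemma. ∎

## APPENDIX B

This appendix proves Lemma 5. Estimates with exponent of order $p^2$ are known for other ensembles [Szarek, 1991; Nguyen, 2018]. We need one for a real symmetric perturbation of an arbitrary complex matrix, and we obtain it by a monotone change of variables.

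In the notation of Appendix A, define a function on real symmetric matrices by

$$\psi(H)=\frac1{2m^2}\operatorname{tr}f(\hat W+\hat H),\qquad f(x)=\sqrt{x^2+m^{-8}}.$$

Since $|f'|\le1$, we have $\|\nabla\psi\|_F\le m^{-3/2}$. Let $\lambda_a$ be the eigenvalues of $\hat W+\hat H$. In the corresponding eigenbasis, the Daleckii–Krein formula [Bhatia, 1997] gives

$$d^2\psi[Y,Y]=\frac1{2m^2}\sum_{a,b}\frac{f'(\lambda_a)-f'(\lambda_b)}{\lambda_a-\lambda_b}\,|\hat Y_{ab}|^2, \tag{B.1}$$

where the quotient means $f''(\lambda_a)$ when the eigenvalues coincide. All terms are nonnegative. Thus $\psi$ is convex, and $H\mapsto H+\nabla\psi(H)$ is injective. If $\varrho$ is the GOE density, then

$$\int\varrho(H+\nabla\psi)\,\det(I+\nabla^2\psi)\,dH\le1. \tag{B.2}$$

When $\|H\|\le3$, the gradient bound gives $\varrho(H+\nabla\psi)\ge e^{-2}\varrho(H)$.

Suppose $W+H$ has $p$ singular values at most $m^{-4}$. Let $U,V$ be the $m\times p$ matrices of corresponding left and right singular vectors. On $[-m^{-4},m^{-4}]$ we have $f''\ge m^4/3$. Keeping only the eigenvalues in this interval in (B.1) gives

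$$d^2\psi[Y,Y]\ge\tfrac13m^2\|U^*YV\|_F^2\ge m\|U^*YV\|_F^2 .$$

The quadratic form $Y\mapsto\|U^*YV\|_F^2$ on real symmetric matrices has eigenvalues $\mu_j\in[0,1]$. By (4.2), its trace is

$$\frac m2\,\mathbb E\|U^*H'V\|_F^2=\frac12\Big(p^2+\operatorname{tr}\big(U^*(VV^*)^TU\big)\Big)\ge\frac{p^2}2,$$

where $H'$ is an independent GOE matrix. Consequently,

$$\det(I+\nabla^2\psi)\ge\prod_j(1+m\mu_j)\ge\prod_j(1+m)^{\mu_j}\ge m^{p^2/2}.$$

Restricting (B.2) to the event in the lemma completes the proof. ∎

## APPENDIX C

This appendix proves Lemma 7. It adapts the eigenvalue counting argument of Combes, Germinet, and Klein [2009] to a random diagonal scaling.

Take $\Delta=\operatorname{diag}(e^{t_i})$, with the $t_i$ independent and uniform on $[0,M]$. The number of $y_j$ exceeding $y$ equals the number of negative eigenvalues of $H+e^y\Delta^{-1}$. Increasing a single $t_i$, by any amount, raises this number by zero or one. Three facts follow:

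- Each $y_j$ is nondecreasing in each $t_i$.
- As one $t_i$ varies, the ranges swept by different $y_j$ have disjoint interiors.
- Changing one $t_i$ changes the number $n_J$ of points $y_j$ in an interval $J=(y,y']$ by at most one.

Adding the same constant to all $t_i$ adds it to all $y_j$. Together with monotonicity, this shows that the $y_j$ are Lipschitz and that $\sum_i\partial_iy_j=1$ almost everywhere. Put $\rho_i=\sum_j\mathbf 1_J(y_j)\,\partial_iy_j$. Then

$$n_J=\sum_i\rho_i\quad\text{almost everywhere},\qquad\int_0^M\rho_i\,dt_i\le|J|.$$

Let $n_J^{(i)}\ge n_J-1$ be the count after $t_i$ is independently resampled. Write $(n)_p=n(n-1)\cdots(n-p+1)$. We have

$$(n_J)_p\le\sum_i\rho_i\,(n_J^{(i)})_{p-1}.$$

Integrating the $i$th term first over $t_i$ gives $\mathbb E(n_J)_p\le\mu|J|\,\mathbb E(n_J)_{p-1}$, where $\mu=m/M$. By induction,

$$\mathbb P(n_J\ge p)\le(\mu|J|)^p/p!\,. \tag{C.1}$$

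All $y_j$ lie in $[-a\log m,\,M+\log3]$, whose length is less than $m-1$. Cover this range by $m$ consecutive unit intervals. By (C.1), the probability that one of them contains at least $6\mu$ points is at most $me^{-4\mu}\le me^{-4\sqrt m}$.

Two points within distance $m^{-4}$ lie together in one of at most $m^5$ fixed intervals of length $2m^{-4}$. By (C.1), this happens with probability at most $2/m$. The two probabilities sum to less than one, so some $\Delta$ has both required properties. ∎

## REFERENCES

Ahmadi, A. A., Chaudhry, A., Narang, I., & Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Aizenman, M., Peled, R., Schenker, J., Shamis, M., & Sodin, S. (2017). Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 19.

Ballantine, C. S. (1970). Stabilization by a diagonal matrix. *Proc. Amer. Math. Soc.*, 25.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

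Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Combes, J.-M., Germinet, F., & Klein, A. (2009). Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.*, 135.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Dean, D. S., & Majumdar, S. N. (2006). Large deviations of extreme eigenvalues of random matrices. *Phys. Rev. Lett.*, 97.

Feinberg, J., & Riser, R. (2021). Pseudo-Hermitian random matrix models: general formalism. arXiv:2109.09221.

Fisher, M. E., & Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54.

Haagerup, U., & Thorbjørnsen, S. (2005). A new application of random matrices: Ext$(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 162.

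Liu, Z. (2026). Computational complexity of static output feedback stabilization. arXiv:2610.00390.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.*, 11.

Nguyen, H. H. (2018). Random matrices: overcrowding estimates for the spectrum. *J. Funct. Anal.*, 275.

Olshevsky, A. (2015). Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.

Penzl, T. (2000). Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.*, 40.

Pollack, R., & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Mathematika*, 40.

Principe, J. C., Rao, Y. N., & Erdogmus, D. (2003). Error whitening Wiener filters: theory and algorithms. In S. Haykin & B. Widrow (Eds.), *Least-Mean-Square Adaptive Filters*, Chapter 10. Wiley.

Shugart, H., & Altschuler, J. M. (2025). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

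Sutton, R. S., et al. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *Proc. ICML*.

Szarek, S. J. (1991). Condition numbers of random matrices. *J. Complexity*, 7.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

Wathen, A. (2024). A note on indefinite matrix splitting and preconditioning. arXiv:2412.01554.
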